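# Calibration with Checking Rules: A Tight Complexity Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster predicts an arbitrary sequence of outcomes and is audited by a family of checking rules. We bound the value of this game by a Rademacher average over trees whose signs are the outcomes themselves. This average is sublinear exactly when a new combinatorial parameter, the checking dimension, is sublinear. The bound corrects and strengthens the main theorem of Foster, Rakhlin, Sridharan and Tewari [8], and it gives polynomial rates for families that are not online learnable. For every family of rules that depend only on past outcomes, it is tight up to absolute constants once the auditor may add two rules. For binary outcomes, we also give a necessary and sufficient condition for rules that depend regularly on the current forecast.

## 1 Introduction

Suppose that a weather forecaster is suspected of misjudging droughts. An auditor picks a set $A$ of integers, collects the days on which the current dry spell had a length in $A$, and compares the forecasts on those days with the rain that fell. She may pick $A$ after seeing the record. Can the forecaster pass? During one long drought she can select any set of days, so by the usual measures her tests are as complex as possible. Yet a long drought is easy to forecast. A rich family of tests is dangerous only if it is rich on rounds where the outcome is also uncertain.

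Calibration was proposed as a criterion by Dawid [6] and shown to be attainable by Foster and Vohra [9]. Lehrer [10] and Sandroni, Smorodinsky and Vohra [19] extended this to countably many *checking rules*. Foster, Rakhlin, Sridharan and Tewari [8] asked which measure of complexity governs general families, and proposed a sequential covering number. The best general guarantees known to us also rest on online learnability. Sequential Rademacher complexity bounds the error [14, 15, 17], and it is of order at most $\sqrt{dT}$ for Littlestone dimension $d$ [1]. Efficient algorithms exist for finite families [13], and for any family with a no-regret learner [7]. Lower bounds are known for specific families [4, 5, 8, 12].

We replace these measures by the *checking complexity* $\mathfrak C_T$ and the *checking dimension* $\mathrm{Cdim}_T$. There are three results.

- For every family, with $k$ outcomes, the probability of error above $\theta$ can be made at most $2^k\exp(\mathfrak C_T^2/T-T\theta^2/32)$ (Theorem 4). The quantity $\mathfrak C_T$ never exceeds sequential Rademacher complexity. For the drought tests it is $\Theta(\sqrt{T\log T})$, while sequential Rademacher complexity is $T/2$.
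- For every family, $\mathrm{Cdim}_T/8\le\mathfrak C_T\le 90\sqrt{T\,\mathrm{Cdim}_T}$ (Theorem 6).
- If the rules read only past outcomes and the auditor may add two rules, the optimal error is $\Theta(\mathfrak C_T/T+\sqrt{k/T})$, family by family (Theorem 10). Theorem 11 gives a necessary and sufficient condition for regular forecast-based rules when $k=2$.

We also show that the main theorem of [8] is false as stated, although a small change of definition repairs it and preserves its applications. Our converse fails without added rules, and it fails for rules that read past forecasts (Section 6). We do not improve the rates of [5, 12] for ordinary calibration, and our strategies are not computationally efficient.

Several ideas are borrowed. Deriving martingale tails from a pathwise inequality follows [14], and symmetrization that tracks the history appears in [16]. The proof of Theorem 6 adapts Littlestone's algorithm [11], its conversion into experts [2], and chaining with fractional covers [1, 3]. Its new step is a dichotomy: on each round, either the rule or the outcome can be guessed. The closest earlier parameter is the evolution complexity of [18], which counts branchings along trajectories of a dynamical system. Rules that detect overshooting forecasts were used for lower bounds in [4, 8].

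## 2 Notation

We write $\Delta_k$ for the simplex on $k\ge2$ outcomes and $E_k=\{e_1,\dots,e_k\}$ for its vertices. For $y\in\mathbb R^k$ and $S\subseteq[k]$, put $y(S)=\sum_{i\in S}y_i$. If the coordinates of $y$ sum to zero, then $\|y\|_1=2\max_S y(S)$. When $k=2$, forecasts are numbers $f\in[0,1]$ and outcomes are bits $y$, with $1$ for rain.

The signs $\epsilon_1,\epsilon_2,\dots$ are independent and uniform. We use Khinchin's inequality $\mathbb E|\epsilon_1+\dots+\epsilon_n|\ge\sqrt{n/2}$ [20]. We also use the standard fact that the expected maximum of $N$ martingales of length $T$, started at zero and with increments bounded by $B$, is at most $B\sqrt{2T\log N}$.

A *tree* $\mathbf u$ of depth $T$ is a sequence of functions $\mathbf u_t(\epsilon_{1:t-1})$. A set $V$ of $\{0,1\}$-valued trees is a *0-cover* of a class $\zeta$ on $\mathbf u$ if, for each $c\in\zeta$ and each $\epsilon$, some $\mathbf v\in V$ satisfies $\mathbf v_t=c(\mathbf u_t)$ for all $t$ along $\epsilon$. The sequential Rademacher complexity is $\mathfrak R_T(\zeta)=\sup_{\mathbf u}\mathbb E\sup_c\sum_t\epsilon_tc(\mathbf u_t)$.

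## 3 The Setting

The game is that of [8]. On round $t=1,\dots,T$, the player announces a distribution $q_t$ on $\Delta_k$, Nature picks $x_t\in E_k$, and the forecast $f_t$ is drawn from $q_t$. Both sides see the history $z_t=((f_s,x_s))_{s<t}$.

**Definition 1.** A *checking rule* is a measurable $\{0,1\}$-valued function $c(z,f)$ of the history and the current forecast. It is *outcome-based* if it depends only on the outcomes in $z$.

For a nonempty family $\zeta$, define the error and the value by

$$\mathbf R_T=\sup_{c\in\zeta}\Big\|\frac1T\sum_{t=1}^Tc(z_t,f_t)(f_t-x_t)\Big\|,$$

$$\mathcal V_T^\theta(\zeta)=\inf_{q_1}\sup_{x_1}\mathbb E_{f_1}\cdots\inf_{q_T}\sup_{x_T}\mathbb E_{f_T}\,\mathbf 1\{\mathbf R_T>\theta\}.$$

The norm is $\ell_1$ unless stated otherwise. Let $\mathcal V_T(\zeta)$ be the value of the game with payoff $\mathbf R_T$.

**Definition 2.** The *stable value* is $\mathcal W_T(\zeta)=\sup_{h_1,h_2}\mathcal V_T(\zeta\cup\{h_1,h_2\})$, where $h_1,h_2$ range over all checking rules.

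Two extra rules raise a covering number by at most two, and barely change the other usual complexities. Any bound on $\mathcal V_T$ in such terms therefore also bounds $\mathcal W_T$. The stable value is the best that a bound of this kind can achieve.

## 4 General Upper Bound on the Value $\mathcal V_T^\theta(\zeta)$

Fix a minimal $\delta$-cover $C_\delta$ of $\Delta_k$. In the complexity measures below, all forecasts lie in $C_\delta$. A *position* is a pair $u=(z,f)$, where the history $z$ has length less than $T$. We write $ux$ for the history $z$ followed by $(f,x)$.

Trees $\mathbf p$ of forecasts and $\mathbf x$ of outcomes define a tree of positions $\mathbf u_t=((\mathbf p_s,\mathbf x_s)_{s<t},\mathbf p_t)$. Let $\mathcal N(\zeta,T)$ be the maximum, over such trees, of the size of a smallest 0-cover. Theorem 4 of [8] asserts that, for $\delta\le\theta/2$ and $T>128k\log 4/\theta^2$,

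$$\mathcal V_T^\theta(\zeta)\le 8\,\mathcal N(\zeta,T)\exp\Big(-\frac{T\theta^2}{512k}\Big).\tag{1}$$

**Proposition 1.** *For $k=2$ there is a family with $\mathcal N(\zeta,T)\le2(T+1)$ and $\mathcal V_T^{1/4}(\zeta)\ge1-e^{-T/8}$. Hence (1) fails for large $T$.*

*Proof.* For $w\in\{0,1\}^T$ and $b\in\{0,1\}$, let $c_{w,b}$ be active on round $t$ exactly when the past outcomes are $w_{1:t-1}$ and $w_t=b$.

Along a path of $\mathbf x$, let $s\le T+1$ be the first index with $w_s\ne\mathbf x_s$. The rule equals $\mathbf 1\{\mathbf x_t=b\}$ before $s$, equals $\mathbf 1\{\mathbf x_t\ne b\}$ at $s$, and vanishes afterwards. For each $(s,b)$ this describes one tree, which gives the cover.

Now let the outcomes $y_t$ be fair coins. Averaging the errors of $c_{y,0}$ and $c_{y,1}$ gives $T\mathbf R_T\ge\sum_t|y_t-f_t|$. Each term lies in $[0,1]$ and has conditional mean $1/2$. The Azuma–Hoeffding inequality finishes the proof. □

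The difficulty is that $\mathbf x_t$ is fixed before $\epsilon_t$, so a covering tree can see the current outcome. Let $\mathcal N^*(\zeta,T)$ be defined in the same way, but with $\mathbf x_t$ allowed to depend on $\epsilon_t$ as well. The estimates of $\mathcal N$ in [8] apply equally to $\mathcal N^*$, and we will recover (1) for $\mathcal N^*$. To do better, we require each sign to be the outcome of its own round.

**Definition 3.** A *checking tree from a history $z$* is either a leaf, or a root $(u,x^+,x^-)$ together with checking trees from $ux^+$ and from $ux^-$. Here $x^+\ne x^-$ are outcomes, and the history in $u$ equals or extends $z$. The tree is *$S$-oriented* if $x^+(S)=1$ and $x^-(S)=0$ at every node. Unless $z$ is specified, it is empty.

Play may thus proceed deterministically for many rounds between two branchings. Random signs define a walk through positions $u_1,\dots,u_\tau$ to a leaf, with $\tau\le T$.

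**Definition 4.** The *checking complexity* of $\zeta$ is

$$\mathfrak C_T(\zeta)=\max_{S\subseteq[k]}\ \max_{S\text{-oriented trees}}\ \mathbb E\sup_{c\in\zeta}\sum_{i=1}^{\tau}\epsilon_i\,c(u_i).$$

A single rule has complexity zero. For outcome-based families, $\mathfrak C_T$ does not depend on $C_\delta$.

The next two lemmas are proved in Section 7. The first is the minimax step of [8], and the second replaces its symmetrization step.

**Lemma 2.** *Let $C\subset\Delta_k$ be finite, and assign to each $p\in\Delta_k$ a distribution $Q(p)$ on $C$. The game with a bounded payoff $F$ has value at most $\sup\mathbb EF$. The supremum is over strategies $p_t=p_t(z_t)$, with $x_t\sim p_t$ and $f_t\sim Q(p_t)$ drawn independently given $z_t$.*

**Lemma 3.** *In this process, let $f_t$ be a fixed nearest point of $C_\delta$ to $p_t$. Put $Z_S=\sup_{c\in\zeta}\sum_tc(z_t,f_t)(x_t-p_t)(S)$. Then for every $\lambda\ge0$,*

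$$\mathbb Ee^{\lambda Z_S}\le\exp\big(\lambda\,\mathfrak C_T(\zeta)+\lambda^2T/4\big).$$

**Theorem 4.** *For every family $\zeta$, every $\ell_p$ norm, every $T$, and $\delta\le\theta/2$,*

$$\mathcal V_T^\theta(\zeta)\le2^k\exp\Big(\frac{\mathfrak C_T(\zeta)^2}{T}-\frac{T\theta^2}{32}\Big).\tag{2}$$

*More generally, let $\delta>0$, and suppose that the restriction of $\zeta$ to positions is a union of $m$ families, each of checking complexity at most $M$. Then*

$$\mathcal V_T^\theta(\zeta)\le m2^k\exp\Big(-\frac T4\Big(\theta-\delta-\frac{2M}T\Big)_+^2\Big),\qquad
\mathcal V_T(\zeta)\le\delta+\frac{2M}T+2\sqrt{\frac{\log(m2^k)}T}.\tag{3}$$

*Proof.* Apply Lemma 2 with the forecasts of Lemma 3. Let $Z$ be the maximum of $Z_S$ over all $S$ and all $m$ families. Since $\|f_t-p_t\|\le\delta$ and $\|\cdot\|\le\|\cdot\|_1$, we have $\mathbf R_T\le\delta+2Z/T$. By Lemma 3,

$$\mathbb Ee^{\lambda Z}\le m2^k\exp(\lambda M+\lambda^2T/4).$$

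Markov's inequality with $\lambda=2s/T$ gives $\mathbb P(Z>M+s)\le m2^ke^{-s^2/T}$ for $s\ge0$. Jensen's inequality, optimized over $\lambda$, gives $\mathbb EZ\le M+\sqrt{T\log(m2^k)}$. This proves (3). For (2), take $m=1$ and use $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$. □

## 5 Families of Checking Rules

We now estimate $\mathfrak C_T$. One operation recurs. To *prune* a node is to replace it by one of its two subtrees, and the result is again a checking tree. If the subtrees are chosen by fair coins, these coins and the walk on the pruned tree together form a walk on the original tree.

### 5.1 Families with Small Sequential Complexity

**Lemma 5.** $\mathfrak C_T(\zeta)\le\min\big\{\mathfrak R_T(\zeta),\ \sqrt{(T/2)\log\mathcal N^*(\zeta,T)}\big\}$.

*Proof.* Unfold a checking tree into $T$ rounds. On a branching round, play $x^{\epsilon_t}$. On any other round, ignore $\epsilon_t$ and play the pair that leads toward the next node, or a fixed pair once a leaf is reached. This gives a tree $\mathbf u$ of the kind allowed in $\mathcal N^*$.

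Let $b_t(\epsilon_{1:t-1})$ indicate the branching rounds. The average in Definition 4 is $\mathbb E\sup_c\sum_tb_t\epsilon_tc(\mathbf u_t)$. Given the walk, the unused signs are centered and do not affect $\mathbf u$, so Jensen's inequality bounds the average by $\mathfrak R_T$. For a 0-cover $V$, it is also at most

$$\mathbb E\max_{\mathbf v\in V}\sum_tb_t\epsilon_t(\mathbf v_t-\tfrac12)\le\sqrt{(T/2)\log|V|}.\qquad\square$$

Thus (2) gives $\mathcal V_T^\theta\le2^k\sqrt{\mathcal N^*}\,e^{-T\theta^2/32}$, with no $k$ in the rate of decay. Since $\mathcal V_T^\theta\le(\mathcal V_T^\theta)^{1/k}$, this implies (1) with $\mathcal N^*$ in place of $\mathcal N$.

### 5.2 Families with Small Checking Dimension

**Definition 5.** A complete checking tree of depth $d$, not necessarily oriented, is *shattered* by $\zeta$ if for each $\epsilon\in\{\pm1\}^d$ some $c\in\zeta$ has $c(u_i)=\mathbf 1\{\epsilon_i=1\}$ for all $i$. The *checking dimension* $\mathrm{Cdim}_T(\zeta)$ is the largest such $d$.

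These are Littlestone trees in which each label is revealed by the outcome of the same round. In particular, $\mathrm{Cdim}_T\le\mathrm{Ldim}$.

**Theorem 6.** *With $D=\mathrm{Cdim}_T(\zeta)$,*

$$D/8\le\mathfrak C_T(\zeta)\le90\sqrt{DT}.$$

The proof is in Section 7. Together with (3), it gives the following.

**Corollary 7.** *For each $\eta\in(0,1)$, the player can ensure that, with probability at least $1-\eta$,*

$$\mathbf R_T\le\delta+180\sqrt{\frac{\mathrm{Cdim}_T(\zeta)}T}+2\sqrt{\frac{\log(2^k/\eta)}T}.$$

### 5.3 Calibration on Selected Subsequences

Let $G$ be outcome-based, and let $\mathcal B$ be a class of binary functions of the forecast that contains the constant $1$. The family $G\otimes\mathcal B=\{g(z)b(f):g\in G,\ b\in\mathcal B\}$ asks for calibration on each subsequence selected by $G$.

**Lemma 8.** *For every $\mathcal B$,*

$$\mathcal W_T(G\otimes\mathcal B)\le2\mathfrak C_T(G)/T+O_k(T^{-1/(k+1)}).$$

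*If $\mathcal B$ has VC dimension at most $d$, where $d\ge1$, the last term can be replaced by $O(\sqrt{kd\log T/T})$.*

*Proof.* For fixed $b$, randomly pruning the nodes with $b(f)=0$ shows that $\mathfrak C_T(G\cdot b)\le\mathfrak C_T(G)$. Apply (3) with one family for each restriction of $b$ to $C_\delta$ and one for each added rule.

In general there are at most $2^{|C_\delta|}$ restrictions and $|C_\delta|=O_k(\delta^{1-k})$, and we take $\delta=T^{-1/(k+1)}$. In the VC case, Sauer's lemma leaves at most $(|C_\delta|+1)^d$ restrictions. We use $|C_\delta|\le(3/\delta)^k$ and take $\delta=1/T$. □

### 5.4 Checking Rules with Unbounded Lookback

Let $k=2$ and fix $r\ge1$. The *state* of a history is the word of outcomes that follows the $r$-th most recent rain. If it has rained fewer than $r$ times, the state is the entire word. Let $G_r$ consist of all binary functions of the state. The drought tests form $G_1$.

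The dry sequence passes through $T$ distinct states, so $\mathcal N=\mathcal N^*=2^T$, $\mathrm{Ldim}\ge T$ and $\mathfrak R_T=T/2$. Bounds in terms of these quantities are vacuous.

**Lemma 9.** *We have $\mathfrak C_T(G_1)=\Theta(\sqrt{T\log T})$, and $\mathfrak C_T(G_r)=\Theta_r(T^{r/(r+1)})$ for $r\ge2$.*

*Proof.* Fix a checking tree, and let $n_s$ be the expected number of visited nodes with state $s$. A rainy round together with its state $s$ spans $|s|+1$ rounds, and each round lies in at most $r$ such spans. Each node produces rain with probability $1/2$, so $\sum_s(|s|+1)n_s\le2rT$.

Let $\Sigma_s$ be the sum of the signs at nodes with state $s$. It has mean zero and second moment $n_s$. The average in Definition 4 is therefore

$$\tfrac12\sum_s\mathbb E|\Sigma_s|\le\tfrac12\sum_s\min\{\sqrt{n_s},n_s\}.$$

There are at most $j^{r-1}$ states of length $j-1$. Applying Cauchy–Schwarz to those of length less than $L$ gives

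$$\mathfrak C_T(G_r)\le\frac12\Big(2rT\sum_{j\le L}j^{r-2}\Big)^{1/2}+\frac{rT}L.$$

Take $L=T$ if $r=1$, and $L=\lceil T^{1/(r+1)}\rceil$ otherwise.

For the lower bounds, let $s$ contain exactly $r-1$ ones. Playing $1$, then $s$, and then branching gives a node with state $s$ in $|s|+2$ rounds.

If $r\ge2$, put $L=\lfloor(T/2)^{1/(r+1)}\rfloor$, and visit once each of the $\binom Lr$ such states of length less than $L$. This takes at most $T$ rounds and yields $\frac12\binom Lr$.

If $r=1$, put $H=\sum_{j\le T^{1/3}}1/j$. For each $j\le T^{1/3}$, visit the state $0^{j-1}$ exactly $\lfloor T/(2j^2H)\rfloor$ times. This also takes at most $T$ rounds, and Khinchin's inequality gives $\Omega(\sum_j\sqrt{T/H}/j)=\Omega(\sqrt{TH})$. □

By Theorem 10 below, $\mathcal W_T(G_r)$ is of order $\sqrt{\log T/T}$ for $r=1$ and $T^{-1/(r+1)}$ for $r\ge2$. By Lemma 8, the rates are unchanged if the rules may also restrict the forecast to an interval.

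## 6 Lower Bounds

**Theorem 10.** *For every outcome-based family $G$ and every $T\ge k$,*

$$\max\Big\{\frac{\mathfrak C_T(G)}{2T},\ \frac17\sqrt{\frac kT}\Big\}\ \le\ \mathcal W_T(G)\ \le\ \frac{2\mathfrak C_T(G)}T+3\sqrt{\frac kT}.$$

*For fixed $k$ and any $\mathcal B$ as in Section 5.3, $\mathcal W_T(G\otimes\mathcal B)\to0$ if and only if $\mathrm{Cdim}_T(G)=o(T)$.*

*Proof.* The upper bound is (3) with $m=3$ and $\delta\to0$. The last assertion follows from the display, Theorem 6 and Lemma 8.

For the first lower bound, Nature follows a random walk on an optimal $S$-oriented tree, and plays a fixed outcome after the leaf. Put $y_t=x_t(S)$. Its conditional mean $\pi_t$ is a function of the past outcomes. The difference $y_t-\pi_t$ equals $\epsilon_i/2$ at the $i$-th node and vanishes on other rounds.

Add the rule $h(z_t,f)=\mathbf 1\{f(S)>\pi_t\}$. For each $c\in G$,

$$\sum_tc(z_t)(y_t-\pi_t)\le\sum_tc(z_t)(y_t-f_t(S))+\sum_th(z_t,f_t)(f_t(S)-\pi_t).$$

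The first sum on the right is at most $T\mathbf R_T/2$. The second has the same expectation as $\sum_th(z_t,f_t)(f_t(S)-y_t)$, which is also at most $T\mathbf R_T/2$. Taking the supremum over $c$ and then expectations gives $\mathfrak C_T(G)/2\le T\,\mathbb E\mathbf R_T$.

For the second lower bound, form $m=\lfloor k/2\rfloor$ disjoint pairs of outcomes. Nature cycles through them, with $p_t$ uniform on the current pair. The vectors $\xi_t=x_t-p_t$ are independent and symmetric. Define

$$\Phi_t(w)=\mathbb E\|w+\xi_t+\dots+\xi_T\|_1,\qquad w_1=0,\qquad w_{t+1}=w_t+s_t(x_t-f_t).$$

Here $s_t\in\{\pm1\}$ maximizes $\Phi_t(w_t+s(p_t-f_t))$ over $s$, with ties going to $+1$. It is a function of $(z_t,f_t)$, so $\mathbf 1\{s_t=1\}$ and $\mathbf 1\{s_t=-1\}$ are checking rules. We add these two. By symmetry of $\xi_t$ and convexity of $\Phi_t$,

$$\mathbb E[\Phi_{t+1}(w_{t+1})\mid z_t,f_t]=\Phi_t(w_t+s_t(p_t-f_t))\ge\Phi_t(w_t).$$

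Each pair is used at least $T/(2m)$ times. By Khinchin's inequality,

$$2T\,\mathbb E\mathbf R_T\ge\mathbb E\|w_{T+1}\|_1\ge\Phi_1(0)\ge\tfrac12\sqrt{mT}.$$

Finally, $m\ge k/3$ and $4\sqrt3<7$. □

Both sides of Theorem 6 are attained up to constants. The left side is attained by $G_2$, since the tree built in Lemma 9 is shattered. The right side is attained by all unions of $D$ nearly equal blocks of rounds, for which $\mathfrak C_T\ge\sqrt{DT}/4$. With two rules added, this family has checking dimension at most $D+1$. The rate $\sqrt{(D+k)/T}$ of Corollary 7 is therefore optimal in the worst case for the ordinary value too.

The added rules cannot be omitted. Let $k=2$, and let $G$ contain every outcome-based rule whose partial sums $\sum_tc(z_t)(y_t-\frac12)$ always stay in $[-1,1]$. The constant forecast $1/2$ has error at most $2/T$. Yet $\mathrm{Cdim}_T(G)\ge\lfloor T/2\rfloor$. To see this, branch on odd rounds and play the opposite outcome on the next round. For a given path, use the rule that is active on both rounds of each pair $10$, and that stops once the history leaves the path.

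Nor does the lower bound extend to rules that read past forecasts. The rules whose partial sums $\sum_tc(z_t,f_t)(y_t-f_t)$ always stay in $[-1,1]$ have stable value $O(T^{-1/2})$. If $1/2\in C_\delta$, the same construction shows that their checking dimension is linear.

Dependence on the current forecast can be handled beyond the products of Section 5.3. Let $k=2$.

**Definition 6.** A family is *regular* if its rules ignore past forecasts and there is a $\kappa>0$ with the following property. For each $c$ and $z$, finitely many *jumps*, at least $\kappa$ apart, cut $(0,1)$ into open intervals on which $c(z,\cdot)$ takes alternating constant values.

For a nonempty open interval $I\subseteq(0,1)$, define $\mathrm{Cdim}_T(\zeta,I)$ as in Definition 5, but erase the forecasts from the tree and require $c(z_i,f)=\mathbf 1\{\epsilon_i=1\}$ for all $f\in I$.

Regular families include classical $\varepsilon$-calibration. They also include the model comparison rules $\mathbf 1\{|f-\hat p(z)|\le\varepsilon\}$ of [8, Example 3], for any class of models $\hat p$ that read past outcomes.

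**Theorem 11.** *A regular family has $\mathcal W_T(\zeta)\to0$ if and only if $\mathrm{Cdim}_T(\zeta,I)=o(T)$ for every $I$.*

The proof is in the Appendix.

## 7 Proofs

**Proof of Lemma 2.** Restricting forecasts to $C$ can only raise the value, and it makes each stage a finite matrix game. By the minimax theorem and backward induction, Nature has a strategy $p_t(z_t)$ that secures the restricted value against every response. This includes the response $f_t\sim Q(p_t)$. □

**Proof of Lemma 3.** We may assume $S\ne\emptyset,[k]$. For a history $z$ and a bounded function $\phi:\zeta\to\mathbb R$, let

$$U(z,\phi)=\max\ \mathbb E\sup_c\Big[\phi(c)+\sum_i\epsilon_ic(u_i)\Big],$$

where the maximum is over $S$-oriented trees from $z$. For a position $u=(z,f)$, put $\chi_u(c)=c(u)$.

A tree from $ux$ is also a tree from $z$, so $U(ux,\phi)\le U(z,\phi)$. If $x^+(S)=1$ and $x^-(S)=0$, then joining two trees at $u$ gives

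$$U(ux^+,\phi+\chi_u)+U(ux^-,\phi-\chi_u)\le2U(z,\phi).\tag{4}$$

Define

$$a=\Big(\max_{x:\,x(S)=1}U(ux,\phi+\chi_u)-U(z,\phi)\Big)_+.$$

Since $\chi_u\le1$, we have $a\in[0,1]$. We claim that for every outcome $x$ and every $\sigma\in\{x(S),\,x(S)-1\}$,

$$U(ux,\phi+\sigma\chi_u)\le U(z,\phi)+\sigma a.\tag{5}$$

The case $\sigma=0$ was noted above, and the case $\sigma=1$ is the definition of $a$. The case $\sigma=-1$ follows from (4) if $a>0$, and from $\chi_u\ge0$ if $a=0$.

Given the play, draw $x'_t\sim p_t$ independently, and put $\sigma_t=x_t(S)-x'_t(S)$. The $x'_t$ do not enter the history. Apply (5) on round $t$ with $\phi(c)=\sum_{s<t}\sigma_sc(z_s,f_s)$, and sum over $t$. This yields the pathwise inequality

$$\sup_c\sum_t\sigma_tc(z_t,f_t)\le\mathfrak C_T(\zeta)+\sum_t\sigma_ta_t,$$

where $a_t\in[0,1]$ is determined by $(x_s,x'_s)_{s<t}$. Jensen's inequality, conditionally on the play, gives

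$$\mathbb Ee^{\lambda Z_S}\le e^{\lambda\mathfrak C_T(\zeta)}\,\mathbb E\exp\Big(\lambda\sum_t\sigma_ta_t\Big).$$

Given $(x_s,x'_s)_{s<t}$, the variable $\sigma_t$ is symmetric and is nonzero with probability at most $1/2$. Each round therefore contributes a factor of at most $(1+\cosh\lambda)/2=\cosh^2(\lambda/2)\le e^{\lambda^2/4}$. □

**Proof of Theorem 6.** For the lower bound, take a shattered tree of depth $D$ and a uniformly random $S\subseteq[k]$. Each node has $x^+(S)=1$ and $x^-(S)=0$ with probability $1/4$. Prune all other nodes at random, which leaves an $S$-oriented tree. The rule that realizes the resulting path of the original tree contributes $\mathbf 1\{\epsilon_i=1\}$ at each retained node. The expected total is $D/8$.

For the upper bound, fix a checking tree. Let $c=c_\epsilon$ attain the supremum on the path $\epsilon$.

*Step 1: guess the rule or guess the outcome.* Let $w$ be a node or a leaf, and let $A\subseteq\zeta$. Let $d(w,A)$ be the largest depth of a checking tree shattered by $A$, among trees from the history at which $w$ is entered. Put $d(w,\emptyset)=-1$. This quantity cannot increase when we pass to a child of $w$ or to a subset of $A$.

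Suppose that $w$ has position $u$ and children $w^\pm$, and that $A\ne\emptyset$. Put $A_a=\{c'\in A:c'(u)=a\}$. Call a pair $(s,a)\in\{\pm1\}\times\{0,1\}$ *full* if $d(w^s,A_a)=d(w,A)$.

Two full pairs cannot differ in both coordinates. Otherwise we could join their trees at $u$, name as $x^+$ the outcome paired with $a=1$, and shatter a deeper tree. So all full pairs share their activation $a$, or all share their sign $s$. Attach to $(w,A)$ a corresponding *guess*, either of the activation or of the sign. If the guess is wrong, the realized pair is not full. For $A=\emptyset$, guess arbitrarily.

A *record* $\omega\in\{*,0,1\}^T$ now defines a guesser. It starts with $A=\zeta$. At the $i$-th node it makes the attached guess, and then replaces $A$ by $A_{\omega_i}$ unless $\omega_i=*$. Let $v_i$ be the guessed activation and $g_i$ the guessed sign. Each is zero when no such guess is made, and after the leaf. For fixed $\omega$, both depend only on $\epsilon_{1:i-1}$.

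Suppose that updates occur only after wrong guesses, and always with $\omega_i=c(u_i)$. Then $c$ stays in $A$ and each update lowers $d$, so there are at most $D$ updates.

If $D=0$, the guesser without updates is never wrong. It then never guesses a sign, so $c(u_i)=v_i$ and the average is zero. Assume from now on that $D\ge1$.

*Step 2: random updates.* Choose the integer $J\ge0$ with $4^J\le T/D<4^{J+1}$. Given $\epsilon$, generate records $\omega^0,\dots,\omega^J$ independently, as follows. After each wrong guess, $\omega^j$ updates to $c(u_i)$ with probability $\rho_j=2^jD/T$. All its other entries are $*$.

Let $W_j$ be the number of wrong guesses. The expected number of updates is $\rho_j\mathbb EW_j\le D$, so $\mathbb EW_j\le T2^{-j}$.

Let $\mu$ be the product law on records that gives each of $0$ and $1$ probability $D/(4T)$. A record with $\ell\le D$ updates has conditional probability at most $\rho_j^\ell$, and $\mu$-probability at least $(D/4T)^\ell e^{-D}$. Hence

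$$\mathbb P(\omega^j=\omega\mid\epsilon)\le e^{L_j}\mu(\omega),\qquad L_j=(j+3)D.$$

Let $\beta_i$ be any function of $\omega^j$ and $\epsilon_{1:i-1}$. For a fixed record, $\exp(\lambda\sum_i\epsilon_i\beta_i-\frac{\lambda^2}2\sum_i\beta_i^2)$ has expectation at most $1$. For the random record its expectation is therefore at most $e^{L_j}$. By Jensen's inequality, for every $\lambda>0$,

$$\mathbb E\sum_i\epsilon_i\beta_i\le\frac{L_j}\lambda+\frac\lambda2\,\mathbb E\sum_i\beta_i^2.\tag{6}$$

If $\beta_i$ depends on both $\omega^j$ and $\omega^{j-1}$, the same holds with $L_j+L_{j-1}$, by conditional independence.

*Step 3: signs are rarely guessed.* We have $\sum_i\epsilon_ig_i^j=\sum_i(g_i^j)^2-2W_j'$, where $W_j'$ counts the wrong sign guesses. So (6) with $\lambda=1$ gives $\mathbb E\sum_i(g^j_i)^2\le4\mathbb EW_j'+2L_j$.

A disagreement between $c(u_i)$ and $v_i^j$ requires a sign guess or a wrong activation guess. Also, $L_j\le(j+3)T4^{-j}\le3T2^{-j}$. Therefore

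$$\mathbb E\sum_{i\le\tau}|c(u_i)-v^j_i|\le4\mathbb EW_j+2L_j\le10\,T2^{-j}.\tag{7}$$

*Step 4: chaining.* Write $c=v^0+\sum_{j=1}^J(v^j-v^{j-1})+(c-v^J)$. By (7), $\mathbb E\sum_i(v_i^j-v_i^{j-1})^2\le30\,T2^{-j}$. Bound the last term by (7), and each other term by (6) with the best $\lambda$. This gives

$$\mathbb E\sum_{i\le\tau}\epsilon_ic(u_i)\le\sqrt{DT}\Big(\sqrt6+\sum_{j\ge1}\sqrt{60(2j+5)2^{-j}}+20\Big)\le90\sqrt{DT}.\qquad\square$$

## Appendix

**Proof of Theorem 11.** Throughout, $T\mathbf R_T=2\sup_c|\sum_tc(z_t,f_t)(y_t-f_t)|$.

*Necessity.* Let $I=(p-\gamma,p+\gamma)$, and take a shattered tree of depth $D=\mathrm{Cdim}_T(\zeta,I)$. Color each node by its outcome $x^+$. Let $d_0,d_1$ be the largest depths of complete trees of each color that can be obtained by pruning.

We have $d_0+d_1\ge D$, by induction. For the color of the root, the depth is at least one more than the smaller of the two subtrees' depths. For the other color, it is at least the larger of the two. Exchanging the two outcomes if necessary, we obtain a shattered tree of depth at least $D/2$ with $x^+=1$ everywhere.

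Nature follows this tree, producing rain with probability $p$ at each node and playing deterministically otherwise. Let $\pi_t$ be the conditional probability of rain. Add the rules $\mathbf 1\{f>\pi_t\}$ and $\mathbf 1\{f<\pi_t\}$. As in Theorem 10, they give $\mathbb E\sum_t|f_t-\pi_t|\le T\,\mathbb E\mathbf R_T$.

The rule $c$ that realizes the path has $c(z_t,f_t)=y_t$ at every node with $f_t\in I$. Hence

$$\sum_tc(z_t,f_t)(y_t-\pi_t)\ge(1-p)\sum_{\text{nodes}}y_t-\frac1\gamma\sum_t|f_t-\pi_t|.$$

The left side is at most $T\mathbf R_T/2+\sum_t|f_t-\pi_t|$. Taking expectations gives

$$\mathcal W_T(\zeta)\ge\frac{p(1-p)}{3+2/\gamma}\cdot\frac DT.$$

*Sufficiency.* Put $b=\lceil1/\kappa\rceil$, which bounds the number of jumps. Fix $n$ with $3/n^2<\kappa$. Cut $(0,1)$ into $n^2$ equal open cells, grouped into $n$ blocks of $n$ consecutive cells. In Lemma 2, let $f_t$ be the midpoint of a uniformly random cell from a block whose closure contains $p_t$. Then $|f_t-p_t|\le1/n$.

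For each cell $I$, construct the guessers of Step 1 on the full tree of outcome sequences. Now $A_a$ consists of the rules in $A$ that equal $a$ throughout $I$. The dichotomy is unchanged, since it did not use that $A_0\cup A_1=A$.

Given a rule $c$ and the outcomes, update whenever $c(z_t,\cdot)$ is constant on $I$ and the guess is wrong. This happens at most $D_I=\mathrm{Cdim}_T(\zeta,I)$ times. Call a round *clean* if no cell updates. At most $D=\sum_ID_I=o(T)$ rounds are not clean. The tuple of records, one for each cell, lies in a fixed set $\Omega$ of size

$$|\Omega|\le\prod_I\sum_{i\le D_I}2^i\binom Ti=e^{o(T)}.$$

For a fixed tuple in $\Omega$, the following objects are determined by the past outcomes.

- A round is of the *first kind* if more than $2b$ cells guess the outcome. Let $\hat y_t$ be their majority guess, with ties going to $1$.
- A cell is *safe* if it has two neighbors and all three cells guess the same activation. Let $v_t(f)$ be that activation on safe cells, and zero elsewhere.
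- A round is of the *second kind* if it is not of the first kind and has at most $11b$ unsafe cells.

Consider a clean round, for the tuple belonging to $c$ and the realized outcomes. Only cells containing a jump can guess wrongly, so $\hat y_t=y_t$ if the round is of the first kind. A safe cell contains no jump, since its neighbors would then correctly guess opposite activations. Hence $c(z_t,\cdot)=v_t$ on safe cells.

If this round is not of the first kind, an unsafe cell must be an end cell, or its triple must contain an outcome guess or span a jump. There are at most $2+6b+3b\le11b$ such cells. So every clean round is of one of the two kinds, and

$$\Big|\sum_tc(z_t,f_t)(y_t-p_t)\Big|\le D+\sum_{\text{first}}|y_t-p_t|+\Big|\sum_{\text{second}}v_t(f_t)(y_t-p_t)\Big|+\sum_{\text{second}}\mathbf 1\{f_t\text{ unsafe}\}.$$

We bound the three sums.

- In the first, $|y_t-p_t|\le|y_t-\hat y_t|+|p_t-\hat y_t|$, and $|p_t-\hat y_t|$ is the conditional mean of $|y_t-\hat y_t|$. The sum is at most $2D$ plus a martingale.
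- The second is the absolute value of a martingale.
- The third is at most $11bT/n$ plus a martingale.

For each fixed tuple, these three martingales have increments bounded by $1$. Their largest absolute value over $\Omega$ has expectation $O(\sqrt{T\log(2|\Omega|)})=o(T)$. Two added rules contribute two more such martingales.

Since $|f_t-p_t|\le1/n$, we conclude that $\limsup_T\mathcal W_T(\zeta)\le2(1+11b)/n$. Letting $n\to\infty$ completes the proof. □
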